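\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\BB{\mathbb B}
\def\sB{\mathcal B}
\def\sD{\mathcal D}
\def\sS{\mathcal S}
\def\sX{\mathcal X}
\def\sY{\mathcal Y}
\def\sN{\mathcal N}
\def\eps{\epsilon}
\def\prox{{\rm prox}}
\def\cond{{\rm cond}}
\def\Nf{N^{\rm fix}}
\def\Nr{N^{\rm rand}}

\title{The Power of Changing the Metric in\\ Proximal Quasi-Newton Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many scaled proximal steps are needed to minimize a known strongly convex quadratic plus a non-smooth convex function, when each step may use any metric from a given family. For diagonal plus low-rank metrics, we exhibit a tridiagonal Hessian of condition number $\kappa$ on which every algorithm, even a randomized one, needs $\Omega(\sqrt\kappa\log(1/\eps))$ steps in high dimension. Unscaled steps already achieve this. For every Hessian and every family that stays a factor two away from it, we prove that changing the metric deterministically saves at most a factor $O(\log 2\nu)$ over the best fixed metric, where $\nu\le d/2$ is a spectral index. We construct a family on which this factor is attained. On the same family in higher dimension, random metrics save a further factor of order at least $\nu/\log\nu$.
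\end{abstract}

\section{Introduction}
Our subject is the composite problem
\begin{equation}\label{prob}
 \min_{x\in\R^d}P(x)=F(x)+R(x),
\end{equation}
where $F$ is smooth and strongly convex with condition number $\kappa$, and $R$ is convex and is accessed through proximal mappings. In machine learning, $F$ is typically an average of losses $f_i$, and $R$ is a penalty or the indicator of a constraint.

First-order methods use the Euclidean proximal mapping. Restarted FISTA \cite{BT} reaches accuracy $\eps$ in $O(\sqrt\kappa\log(\kappa/\eps))$ steps. Douglas--Rachford splitting has the same rate, and Giselsson and Boyd \cite{GB} prove tight bounds for that method and use them to select a fixed metric.

Proximal Newton-type methods change the metric as they run. They can converge superlinearly when the metric captures the Hessian \cite{LSS}, but a step may then be as hard as (\ref{prob}) itself. Becker, Fadili and Ochs \cite{BF,BFO} therefore restrict the metric to be diagonal plus low rank. Luo, Chen, Zhang and Li \cite{LCZL} combine diagonal plus rank-one metrics, built from sampled Hessians, with variance reduction, and state a linear rate. Later stochastic methods use richer low-rank metrics \cite{SWYY,SFU}. It is natural to ask how far better curvature estimates, momentum or a sharper analysis could improve such a rate.

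The known oracle lower bounds do not answer this question. They hide the smooth part from the algorithm \cite{NY,AS17,DT}, or allow only Euclidean proximal mappings \cite{WS}. We know of none in which the algorithm chooses the metric.

In this paper, we give the algorithm all of $F$ and count only its scaled proximal steps. We obtain three results.
\begin{itemize}
\item \emph{Diagonal plus low-rank metrics gain nothing in the worst case} (Theorem \ref{thm:diag}). On one tridiagonal Hessian, the deterministic complexity is $\Theta(\min\{d,\sqrt\kappa\}\log(1/\eps))$ for every rank up to $d/8$. In high dimension the randomized complexity is $\Theta(\sqrt\kappa\log(1/\eps))$. This covers the method of \cite{LCZL} with any gradient estimator, any step sizes and any rule for its metrics.
\item \emph{Changing the metric is worth at most a logarithm, and sometimes exactly that} (Theorem \ref{thm:main}). This holds for deterministic algorithms, every Hessian, and every family that stays a factor two away from the Hessian.
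\item \emph{Randomizing the metric can be worth a polynomial factor} (Theorems \ref{thm:var} and \ref{thm:main}). So the preceding statement is false for randomized algorithms.
\end{itemize}

\section{Notation and Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for its unit ball, $\Pi_S$ for the orthogonal projector onto $S$, and $t_+=\max\{t,0\}$. For $B\succ0$, let $\lambda_1(B)\ge\dots\ge\lambda_d(B)$ be its eigenvalues, let $\cond(B)=\lambda_1/\lambda_d$ and $\|x\|_B^2=x^TBx$, and put
\[
 \prox_R^B(w)=\mathop{\rm argmin}_x\ R(x)+\tfrac12\|x-w\|_B^2 .
\]
All constants in $O$, $\Omega$ and $\Theta$ are absolute.

\begin{assumption}\label{asm:F}
$F(x)=\frac12x^THx$ with $H\succ0$ known. The unknown function $R$ is proper, closed and convex, and the minimizer of $P$ satisfies $\|x_*\|_H\le1$.
\end{assumption}
This assumption is in force throughout. Linear terms can be absorbed in $R$, and taking every $f_i=F$ makes the problem a finite sum.

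A \emph{family} $\sB$ is a nonempty set of positive definite matrices closed under positive multiples. Step sizes are thus free, since $\prox^B_{\eta R}=\prox_R^{B/\eta}$. In a \emph{call}, an algorithm chooses $B\in\sB$ and $w\in\R^d$, and receives $x=\prox_R^B(w)$ and $R(x)$. All other computation is free. The goal is a point $\hat x$ with $\|\hat x-x_*\|_H\le\eps$. We compare three worst-case numbers of calls:
\begin{itemize}
\item $N(\sB,\eps)$, for the best deterministic algorithm;
\item $\Nr(\sB,\eps)$, for the best randomized algorithm that succeeds with probability at least $2/3$ on each $R$;
\item $\Nf(\sB,\eps)=\min_{B\in\sB}N(\{tB:t>0\},\eps)$, for the best fixed metric with varying step sizes.
\end{itemize}
Since $P(x)-P(x_*)\ge\frac12\|x-x_*\|_H^2$, our lower bounds also apply to objective accuracy $\eps^2/2$.

The substitution $x\mapsto H^{1/2}x$ turns $H$ into $I$ and a metric $B$ into $M=H^{-1/2}BH^{-1/2}$. We use these coordinates everywhere except in the proof of Theorem \ref{thm:diag}(b).

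\begin{assumption}\label{asm:B}
Every metric of the family satisfies $\cond(M)\ge2$.
\end{assumption}
If this fails, proximal gradient steps in one fixed metric already need only $O(\log(1/\eps))$ calls. The \emph{index} of a metric and of a family are
\[
 \nu(M)=\max\{k:\lambda_k(M)\ge k^2\lambda_{d+1-k}(M)\},\qquad \nu(\sB)=\min_{B\in\sB}\nu(M).
\]
The defining inequality holds for every $k\le\nu(M)$. For $d\ge2$ we have $1\le\nu(M)\le\min\{d/2,\sqrt{\cond(M)}\}$.

To the answer $x$ of a call $(M,w)$ we attach $y=M(x-w)$, so that $-y\in\partial R(x)$. Monotonicity of $\partial R$ gives
\begin{equation}\label{mono}
 (x-x')^T(y-y')\le0
\end{equation}
for any two such pairs, and also for $(x',y')=(x_*,x_*)$. A call \emph{at $z$} is the proximal quasi-Newton step $w=z-M^{-1}\nabla F(z)$. It has $y-z=M(x-z)$.

\begin{lemma}\label{lem:cut}
For a call at $z$, let $g=2z-x-y$ and $G=M(I+M)^{-2}$. Then
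\[
 g^T(z-x_*)\ge\|z-x_*\|^2+g^TGg,\qquad \|g\|\le2\|z-x_*\|+\|x-y\|.
\]
\end{lemma}
\begin{proof}
Put $u=z-x$, so that $g=(I+M)u$ and $g^TGg=u^TMu$. Inequality (\ref{mono}) reads $(z-x_*-u)^T(z-x_*-Mu)\le0$, which is the first claim. It is also equivalent to $\|x+y-2x_*\|\le\|x-y\|$, which gives the second.
\end{proof}

\section{The Fixed-Metric and Variable-Metric Algorithms}
We begin with the benchmark, which uses a single metric $M$. Let $\nu=\nu(M)$ and $\kappa_0=\cond(M)\ge2$. Let $U$ be spanned by eigenvectors for the $\nu$ largest and the $\nu$ smallest eigenvalues, and let $V=U^\perp$. On $V$ the condition number is below $(\nu+1)^2$. We can therefore scale $M$ so that its eigenvalues lie in $[1/\kappa_0,\kappa_0]$, and those on $V$ lie in $[1/(2\nu),2\nu]$. Then
\begin{equation}\label{G}
 G\succeq\frac1{4\kappa_0}\Pi_U+\frac1{8\nu}\Pi_V .
\end{equation}

Algorithm \ref{alg:fix} combines the center-of-gravity method (see \cite{NY}) with exponential weights. It economizes on calls and is not meant to be practical. It keeps a finite measure $\pi$, and $\E_\pi$ denotes expectation after normalization. The constant $C_0$ comes from Borell's lemma \cite{Bor}: there is an absolute $C_0\ge1$ such that every real random variable with a log-concave density satisfies
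\begin{equation}\label{borell}
 \E\exp\big(|X|/(C_0\E|X|)\big)\le2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Fixed metric}\label{alg:fix}
\begin{algorithmic}
\STATE Set $c_1=0$, and let $\pi$ be the law of $u\sim\sN(0,I)$ on $U$
\FOR{$s=1,\dots,J$}
\STATE extend $\pi$ by an independent variable $v_s\sim\sN(\Pi_Vc_s,\,2^{-s}I/(8\nu))$ on $V$
\REPEAT
\STATE call at $z=\E_\pi(u+v_s)$, and put $X=g^T(u+v_s-z)$ and $\sigma=\E_\pi|X|$
\STATE if $\sigma>2^{1-s}$, the call is \emph{long} and $\ell=X_+/(4C_0^2\sigma)$
\STATE otherwise the call is \emph{short} and $\ell=2^{s-1}X/C_0$
\STATE multiply the density of $\pi$ by $e^{-\ell}$
\UNTIL{this stage has made $\lceil16C_0\nu\rceil$ short calls}
\STATE let $c_{s+1}$ be the average of $z$ over these short calls
\ENDFOR
\STATE return $c_{J+1}$
\end{algorithmic}
\end{algorithm}

We next describe a family on which changing the metric helps. For an integer $\nu\ge2$ and $d\ge4101\nu$, take $H=I$ and
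\[
 \sS_\nu=\{tM_S,\ tM_S^{-1}:\ t>0,\ \dim S=\nu\},\qquad M_S=I+(\nu^2-1)\Pi_S .
\]
Every member has index $\nu$ and condition number $\nu^2$. As in geometric descent \cite{BLS}, the algorithm maintains a ball $z+\rho\BB$ containing $x_*$. A \emph{step} makes a call at $z$ and sets
\begin{equation}\label{step}
 z^+=z-\frac{\rho^2}{2\rho^2+\|g\|^2}\,g,\qquad \frac1{(\rho^+)^2}=\frac1{\rho^2}+\frac1{\|g\|^2}.
\end{equation}
If $g=0$, then $z=x_*$ by Lemma \ref{lem:cut}, and we stop.

\begin{lemma}\label{lem:step}
If $\|z-x_*\|\le\rho$, then $\|z^+-x_*\|\le\rho^+$.
\end{lemma}
\begin{proof}
Put $q=\|g\|^2/\rho^2$ and $\eta=1/(q+2)$. By Lemma \ref{lem:cut},
\[
 \|z^+-x_*\|^2\le(1-2\eta)\rho^2+\eta^2\|g\|^2=\rho^2\frac{q(q+3)}{(q+2)^2}\le\rho^2\frac q{q+1}.\qedhere
\]
\end{proof}

Progress is slow only when $g$ is large. Algorithm \ref{alg:var} forces the large answers into mutually orthogonal directions. These answers show that $R$ is steep on a certain subspace. The algorithm then switches to a metric that is small on that subspace, and no answer can be large any more.

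\begin{algorithm}[ht]
\caption{One cycle with variable metrics from $\sS_\nu$}\label{alg:var}
\begin{algorithmic}
\STATE Given a ball $z_1+\rho_1\BB$ containing $x_*$
\FOR{$i=1,\dots,4100\nu$}
\STATE choose a $\nu$-dimensional subspace $S_i$ orthogonal to $z_i-z_1,a_1,\dots,a_{i-1}$
\STATE make step (\ref{step}) from $z_i$ with metric $M_{S_i}$, and put $a_i=y_i-x_i\in S_i$
\ENDFOR
\STATE let $c$ be the current center, $\mathcal I$ the $4\nu$ indices with largest $\|a_i\|$, and $A=\min_{i\in\mathcal I}\|a_i\|$
\IF{$A>1024\rho_1$}
\STATE put $\hat a_i=a_i/\|a_i\|$, split $\mathcal I$ into pairs $\{i,i'\}$, and let $W$ be the span of the $2\nu$ vectors $\hat a_i-\hat a_{i'}$
\STATE let $S$ be spanned by the $\nu$ lowest eigenvectors on $W$ of $Q(u)=\sum_{i\in\mathcal I}(u^T(x_i-c))^2/\|a_i\|^2$
\STATE make $\nu$ steps (\ref{step}) with metric $M_S^{-1}$
\ENDIF
\end{algorithmic}
\end{algorithm}

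\section{Convergence Analysis}
The cost of a fixed metric is controlled by its index.

\begin{theorem}\label{thm:fix}
For $0<\eps\le1$ and a suitable $J=O(\log(\kappa_0/\eps))$, Algorithm \ref{alg:fix} reaches accuracy $\eps$ in $O(\nu\log(\kappa_0/\eps))$ calls.
\end{theorem}
\begin{proof}
We bound the mass of $\pi$ from both sides. Each loss $\ell$ is convex, so $\pi$ stays log-concave. Hence $X$ is zero or has a log-concave density, and $\E_\pi X=0$. By (\ref{borell}), a short call at most doubles the mass. In a long call, $\E_\pi X_+=\sigma/2$, and (\ref{borell}) gives $\E_\pi X^2\le2C_0^2\sigma^2$. Since $e^{-t}\le1-t+t^2/2$ for $t\ge0$, the mass is multiplied by at most $1-1/(16C_0^2)$.

For the lower bound, let $\pi_0$ be the product of the Gaussians introduced so far. Let $\pi_*$ be the product law with
\[
 u\sim\sN\big(\Pi_Ux_*,\,2^{-J}I/(4\kappa_0)\big),\qquad v_s\sim\sN\big(\Pi_Vx_*,\,2^{-s}I/(8\nu)\big).
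\]
By Jensen's inequality, the logarithm of the mass is at least $-{\rm KL}(\pi_*\|\pi_0)-\sum\E_{\pi_*}\ell$, where the sum is over all calls so far. Summing over the stages that have begun,
\begin{equation}\label{KL}
 {\rm KL}(\pi_*\|\pi_0)\le\tfrac12+\nu\log(4\kappa_02^J)+\sum_s4\nu2^s\|c_s-x_*\|^2 .
\end{equation}

Consider a call in stage $s$ and put $b=g^TGg$. By Lemma \ref{lem:cut} and (\ref{G}), under $\pi_*$ the variable $X$ has mean at most $-b-\|z-x_*\|^2$ and variance at most $2^{-s}b$. For a long call $b>0$, and the inequality $(t-b)_+\le t^2/(4b)$ gives $\E_{\pi_*}X_+\le2^{-s}/4$. Hence $\E_{\pi_*}\ell\le1/(32C_0^2)$. By convexity of the squared norm, the short calls of a completed stage $s$ have total expected loss at most $-4\nu2^{s+1}\|c_{s+1}-x_*\|^2$. This cancels term $s+1$ of the sum in (\ref{KL}). The first term of that sum is at most $8\nu$.

Comparing the two bounds, the number $n$ of long calls satisfies at all times
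\[
 \frac n{32C_0^2}\le\Gamma:=\lceil16C_0\nu\rceil J\log2+\tfrac12+\nu\log(4\kappa_02^J)+8\nu=O\big(\nu(J+\log\kappa_0)\big).
\]
So the algorithm ends after $O(\Gamma)$ calls. The negative loss of the last stage is not used in any cancellation, so the same comparison gives $4\nu2^{J+1}\|c_{J+1}-x_*\|^2\le\Gamma$. A sufficiently large $J=O(\log(\kappa_0/\eps))$ finishes the proof.
\end{proof}

On $\sS_\nu$, changing the metric does better.

\begin{theorem}\label{thm:var}
For $\eps\le\nu^{-2}$ we have $N(\sS_\nu,\eps)=O\big(\frac\nu{\log\nu}\log\frac1\eps\big)$. If also $d\ge\nu^3$, then $\Nr(\sS_\nu,\eps)=O(\log\frac1\eps)$.
\end{theorem}
\begin{proof}
We show that one cycle multiplies the radius by at most $17/\sqrt\nu$. For $\nu\ge17^4$ this factor is at most $\nu^{-1/4}$, and the first claim follows. For smaller $\nu$ it follows from Theorem \ref{thm:fix}.

By homogeneity take $\rho_1=1$. The $4096\nu$ steps outside $\mathcal I$ have $\|g\|\le A+2$ by Lemma \ref{lem:cut}. So the radius after the first loop satisfies $\rho_c\le(A+2)/(64\sqrt\nu)$. This suffices if $A\le1024$. Assume $A>1024$, so that $\rho_c\le A/(32\sqrt\nu)$.

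Since $a_i=(M_{S_i}-I)(x_i-z_i)$, we have $a_i^Tx_i\ge a_i^Tz_i=a_i^Tz_1$. Thus (\ref{mono}) gives
\[
 \|x_i-x_*\|^2\le a_i^T(x_*-x_i)\le\|a_i\|.
\]
Hence $\|x_i-c\|\le2\|a_i\|^{1/2}$ for $i\in\mathcal I$, and the trace of $Q$ is at most $16\nu/A$. By the choice of $S$,
\[
 Q(u)\le\|u\|^2/64\qquad(u\in S).
\]

Now consider a call at $z$ with metric $M_S^{-1}$, and put $u=x-y=(M_S-I)(y-z)\in S$. Then $u^Ty\ge u^Tz$, and (\ref{mono}) gives $\|y-x_*\|^2\le u^T(x_*-y)\le\|u\|$. Applying (\ref{mono}) to $(x,y)$ and $(x_i,y_i)$ yields
\[
 -a_i^Tu\le a_i^T(y-x_i)-u^T(y-x_i)\le a_i^T(y-z_1)+u^T(x_i-c)+u^T(c-z).
\]
Divide by $\|a_i\|$, take positive parts, and take the Euclidean norm over $i\in\mathcal I$. The $\hat a_i$ are orthonormal, and the coordinates of $u\in W$ come in opposite pairs. So the left side becomes $\|u\|/\sqrt2$. By Bessel's inequality and $\|c-z\|\le2\rho_c$,
\[
 \frac{\|u\|}{\sqrt2}\le\|y-z_1\|+\sqrt{Q(u)}+\frac{4\sqrt\nu\,\rho_c}A\|u\|\le\|u\|^{1/2}+1+\frac{\|u\|}4 .
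\]
This forces $\|u\|\le9$, so $\|g\|\le11$. After $\nu$ such steps the radius is at most $11/\sqrt\nu$.

For the second claim, let $S$ be spanned by $\nu$ uniformly random distinct coordinate vectors. Call at $z$ with metric $M_S$ and move to the answer $x$. With $a=y-x=(\nu^2-1)\Pi_S(x-z)$, inequality (\ref{mono}) gives
\[
 \|x-x_*\|^2\le a^T(x_*-z)-\frac{\|a\|^2}{\nu^2-1}\le\frac{\nu^2}4\|\Pi_S(z-x_*)\|^2 .
\]
The right side has expectation $\frac{\nu^3}{4d}\|z-x_*\|^2\le\frac14\|z-x_*\|^2$. Iterate and apply Markov's inequality.
\end{proof}

\section{Lower Bound Analysis}
Our deterministic bounds use a resisting oracle \cite{NY} and construct $R$ by interpolation, as in \cite{DT}. The adversary keeps \emph{records} $(x_i,y_i,p_i,q_i)$ with $p_i,q_i\in\R$. A list of records is \emph{consistent} if
\[
 \|x_i-y_j\|^2\le p_i+q_j\quad\text{for all }i,j,\text{ with equality when }i=j.
\]
The record for a call $(M,w)$ will satisfy $y_i=M(x_i-w)$, and the adversary reports $x_i$ and the value $(p_i-\|x_i\|^2)/2$. Put
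\[
 \phi_i(z)=p_i-\|x_i-z\|^2,\qquad\psi_i(z)=q_i-\|y_i-z\|^2 .
\]
A point $z$ is \emph{admissible} if all these numbers are nonnegative.

\begin{lemma}\label{lem:interp}
If the list is consistent and $z$ is admissible, then some polyhedral convex $R:\R^d\to\R$ produces all the reported answers and has $x_*=z$.
\end{lemma}
\begin{proof}
Appending $(z,z,0,0)$ keeps the list consistent. Let $R(x)=\frac12\max_j(\|x-y_j\|^2-q_j)-\frac12\|x\|^2$, which is a maximum of affine functions. At $x_i$ the maximum equals $p_i$ and is attained by $j=i$. So the value is correct and $-y_i\in\partial R(x_i)$. These are the optimality conditions for the calls and, for the appended record, for $x_*=z$.
\end{proof}

Consequently, if a ball of radius $\rho$ inside $\BB$ is admissible at the end, the worst-case error is at least $\rho$. The next lemma answers a call in an arbitrary metric. Its proof follows the minimax idea behind the extension theorems of Kirszbraun and of Debrunner and Flor \cite{DF}.

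\begin{lemma}\label{lem:ext}
Fix $(M,w)$ and nonempty compact sets $\sX,\sY\subset\R^d\times\R$. Suppose that all independent, finitely supported random pairs $(a,p)\in\sX$ and $(b,q)\in\sY$ satisfy
\begin{equation}\label{cond}
 \E\,\omega\le\tfrac12\|\xi\|_{M^{-1}}^2,\quad\text{where }\omega=\|a-b\|^2-p-q,\quad\xi=\E b-M(\E a-w).
\end{equation}
Then there is $(x,y,\bar p,\bar q)$ with $y=M(x-w)$ and $\bar p+\bar q=\|x-y\|^2$, such that $\|x-b\|^2\le\bar p+q$ on $\sY$ and $\|a-y\|^2\le p+\bar q$ on $\sX$.
\end{lemma}
\begin{proof}
With $y=M(x-w)$, let $\Theta_1(x)=\max_\sY(\|x-b\|^2-q)$ and $\Theta_2(x)=\max_\sX(\|a-y\|^2-p)$. Expanding squares gives
\[
 \Theta(x):=\Theta_1(x)+\Theta_2(x)-\|x-y\|^2=\max_{\sX\times\sY}\big[\omega+2(x-a)^T(y-b)\big].
\]
So $\Theta$ is strongly convex. Let $x$ be its minimizer. The subdifferentials of $\Theta_1$ and $\Theta_2$ are the convex hulls of the gradients of their active terms. Optimality thus supplies one finitely supported distribution on the active pairs of each. Draw from the two independently. Then $x$ minimizes the convex quadratic $\E\omega+2(x-\E a)^T(y-\E b)$, whose value at $x$ is $\Theta(x)$. Since $y-\E b=M(x-\E a)-\xi$, this minimum equals $\E\omega-\frac12\|\xi\|_{M^{-1}}^2\le0$. Take $\bar p=\Theta_1(x)$ and $\bar q=\|x-y\|^2-\bar p\ge\Theta_2(x)$.
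\end{proof}

We always put the past pairs $(x_i,p_i)$ in $\sX$ and $(y_i,q_i)$ in $\sY$, so the list stays consistent. We also add \emph{reserved} pairs, which keep room for the solution. In checking (\ref{cond}), let $\alpha$ and $\beta$ be the probabilities that the pairs drawn from $\sX$ and $\sY$ are reserved. Let $\mu_i$ and $\mu_i'$ be the probabilities of $(x_i,p_i)$ and $(y_i,q_i)$. Two past pairs have $\omega\le0$, and only the case $\E\omega>0$ needs checking.

A first application rules out a superlinear worst-case rate.

\begin{lemma}\label{lem:small}
Under Assumption \ref{asm:B}, $N(\sB,\eps)\ge\log(1/\eps)/\log100$.
\end{lemma}
\begin{proof}
Suppose $z+\rho\BB$ is admissible, as $\BB$ is initially, and put $\rho'=\rho/100$. Given $(M,w)$, choose a unit eigenvector $e$ with eigenvalue $m\notin(1/\sqrt2,\sqrt2)$. Then $|m-1|\ge(m+1)/6$. So one of the two points $z'=z\pm\rho e/4$ satisfies
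\[
 |e^T(z'-M(z'-w))|\ge|m-1|\rho/4\ge4(m+1)\rho' .
\]
Reserve $(z'+\rho'\BB)\times\{0\}$ in both sets. For a reserved $b$, the ball $b+\frac\rho2\BB$ is admissible. Hence $\phi_i(b)\ge\rho(\|x_i-b\|+\rho/4)\ge\rho\|x_i-z'\|$, and likewise for $\psi_i$. Therefore
\[
 \E\omega\le4\rho'^2\alpha\beta-\beta\rho\sum_i\mu_i\|x_i-z'\|-\alpha\rho\sum_i\mu_i'\|y_i-z'\|.
\]
If $\E\omega>0$, both sums are at most $\rho'$, so $\E a$ and $\E b$ lie within $2\rho'$ of $z'$. Then $|e^T\xi|\ge2(m+1)\rho'$, and $\frac12\|\xi\|^2_{M^{-1}}\ge2(m+1)^2\rho'^2/m\ge8\rho'^2$. So Lemma \ref{lem:ext} applies and leaves $z'+\rho'\BB$ admissible. After $N$ calls the radius is $100^{-N}$.
\end{proof}

To do better, we answer $k$ calls at each scale. Put $\gamma=1200k$. Call $M$ \emph{$k$-split} if there are $t>0$ and subspaces $U_M,V_M$ of dimension at least $8k$ with
\begin{equation}\label{split}
 \|M^{-1}e\|\le\frac1{\gamma t},\qquad\|Me'\|\le\frac t\gamma\qquad\text{for all unit }e\in U_M,\ e'\in V_M .
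\end{equation}
The splittings of a family are \emph{aligned} if a single orthogonal decomposition $\R^d=U\oplus V$ satisfies $\|\Pi_Ve\|,\|\Pi_Ue'\|\le1/(600k)$ for all these $e,e'$ and all $M$.

The dimension is finite, so directions must eventually be reused. We control their effect on old records by freezing nearly tight constraints, a device from discrepancy theory \cite{LM}.

\begin{lemma}\label{lem:bal}
Consider a finite list of vectors $u$ with $\|u\|\le1$ and $\sum\|u\|^2\le k$.
\begin{itemize}
\item[(a)] Choose orthonormal vectors one at a time, and let $v$ be their running sum. Suppose each new vector $e$ is orthogonal to every $u$ with $|u^Tv|>1$, and is signed so that $\sum_u(u^Tv)(u^Te)\le0$. Then at all times $|u^Tv|\le2$ for all $u$, and $|u^Tv|>1$ for at most $k$ of them.
\item[(b)] Every subspace of dimension $2k$ contains a unit vector $e$ with $|u^Te|\le2/\sqrt k$ for all $u$.
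\end{itemize}
\end{lemma}
\begin{proof}
The sign rule and Bessel's inequality give $\sum_u(u^Tv)^2\le\sum_u\sum_e(u^Te)^2\le k$. A value $|u^Tv|$ above $1$ never changes, and the others change by at most $1$ per step. This proves (a). For (b), run (a) for $k$ steps inside the subspace and take $v/\sqrt k$. Each step imposes fewer than $2k$ linear conditions.
\end{proof}

\begin{lemma}\label{lem:phase}
Suppose every metric of $\sB$ is $k$-split. Let $T=2000$ if the splittings are aligned, and $T=2000k$ otherwise. For $\eps\le1/(144k)$,
\[
 N(\sB,\eps)\ge\frac{k\log(1/\eps)}{2\log T}.
\]
\end{lemma}
\begin{proof}
\emph{Construction.} In the non-aligned case read $\Pi_U=\Pi_V=0$ below. Let
\[
 K=\tfrac14\BB+\sqrt k\,\Pi_V\BB,\qquad K'=\tfrac14\BB+\sqrt k\,\Pi_U\BB .
\]
The support function of $K'$ is $\sigma(u)=\frac14\|u\|+\sqrt k\|\Pi_Uu\|$. Divide the calls into phases of length $k$. Starting from $z_0=0$, phase $s\ge1$ uses
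\[
 c_s=z_{(s-1)k},\qquad h_s=\frac{T^{1-s}}{3\sqrt k},\qquad\chi_s(z)=9kh_s^2-\|z-c_s\|^2 .
\]
For a record made in phase $s$, write $\hat x_i=x_i-c_s$ and $\hat y_i=y_i-c_s$.

Let call $j$ be $(M,w)$, in phase $s$, and abbreviate $c=c_s$ and $h=h_s$. Earlier records of this phase are \emph{current}. Records of phase $s-\ell$ are \emph{old}, of age $\ell\ge1$. We choose unit vectors $e\in U_M$ and $e'\in V_M$ and set $z_j=z_{j-1}+h(e+e')$, subject to the following rules.
\begin{itemize}
\item[(i)] All directions chosen in the phase are orthonormal. Both $e$ and $e'$ are orthogonal to the current $\hat x_i,\hat y_i$. Both $M^{-1}e$ and $e'$ are orthogonal to the span $Z$ of $c-M(c-w)$ and the current $M\hat x_i,\hat y_i$.
\item[(ii)] For each old record of age $\ell$ and $u\in\{\hat x_i,\hat y_i\}$, we have $|u^T(z_j-c)|\le2^{\ell+1}h\|u\|$.
\item[(iii)] For each old record of age $\ell$ and $u\in\{\Pi_U(x_i-c),\Pi_V(y_i-c)\}$, we have $|u^Te|,|u^Te'|\le2^{\ell+1}\|u\|/\sqrt k$.
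\end{itemize}
These rules can be met by choosing first $e$ and then $e'$. Normalize the nonzero vectors in (ii) and (iii) to length $2^{-\ell}$. Each of the two lists then has squared lengths summing to at most $2k/3$. Rule (i) imposes at most $5k$ linear conditions on the direction. Lemma \ref{lem:bal}(a), run through the phase on the first list, imposes at most $k$ more. In the remaining $2k$ dimensions, Lemma \ref{lem:bal}(b) gives (iii). We then choose the sign as in Lemma \ref{lem:bal}(a), which gives (ii).

We answer by Lemma \ref{lem:ext}, reserving
\[
 \{(a,-\chi_s(a)):a\in z_j+hK\}\text{ in }\sX,\qquad\{(b,-\chi_s(b)):b\in z_j+hK'\}\text{ in }\sY .
\]
We must verify (\ref{cond}), assuming that the earlier calls were answered in this way. Each estimate below for $(x_i,\phi_i,K',U,e)$ has a twin for $(y_i,\psi_i,K,V,e')$ with the same proof.

\emph{Slack of the records.} A record made in phase $s'$ satisfies $\phi_i\ge\chi_{s'}$ on $z_i+h_{s'}K'$. The difference $\phi_i-\chi_{s'}$ is affine with gradient $2\hat x_i$. So for every $b$,
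\begin{equation}\label{aff}
 \phi_i(b)\ge\chi_{s'}(b)+2\hat x_i^T(b-z_i)+2h_{s'}\sigma(\hat x_i).
\end{equation}
Let $b\in z_j+hK'$. Then $\|b-c\|\le(\sqrt{2k}+\frac14+\sqrt k)h\le3\sqrt kh$, so $\chi_s(b)\ge0$. For a current record, (i) gives $\hat x_i^T(z_j-z_i)=0$, and (\ref{aff}) gives $\phi_i(b)\ge\chi_s(b)$.

Now take an old record from phase $s'=s-\ell$, and put $h'=T^\ell h$. Summing the movements over the phases shows that $b$ and $c$ lie within $(\sqrt2+3/(T-1))\sqrt kh'\le2\sqrt kh'$ of $c_{s'}$. Hence $\chi_{s'}(b)-\chi_s(b)\ge5kh'^2-9kh^2\ge4kh'^2$. We also have
\[
 |\hat x_i^T(z_j-z_i)|\le h'\|\hat x_i\|/16\le h'\sigma(\hat x_i)/4 .
\]
Indeed, the rest of phase $s'$ contributes zero by (i). In the aligned case, (ii) bounds the contribution of later phases by $h'\|\hat x_i\|\sum_{m\ge1}2^{m+1}T^{-m}$. In the other case it is at most $h'\|\hat x_i\|\sqrt{2k}/(T-1)$. Finally $|\hat x_i^T(b-z_j)|\le h\sigma(\hat x_i)\le h'\sigma(\hat x_i)/4$. So (\ref{aff}) yields
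\begin{equation}\label{slack}
 \phi_i(b)-\chi_s(b)\ge\Delta_i:=4kh'^2+h'\sigma(\hat x_i).
\end{equation}
Write $\Delta_i'$ for the twin quantity. From $\|c-c_{s'}\|\le2\sqrt kh'$ we get $\|x_i-c\|\le4\Delta_i/h'$ and $\|\Pi_U(x_i-c)\|\le\Delta_i/(\sqrt kh')$. It follows that
\begin{equation}\label{small}
 \|x_i-c\|\le\frac{\Delta_i}{500h},\qquad|e^T(x_i-c)|\le\frac{\Delta_i}{400kh}.
\end{equation}
In the non-aligned case the second bound follows from $h'\ge2000kh$. In the aligned case, (iii) and alignment bound its left side by $(2^{\ell+1}+4/600)\Delta_i/(kh')$, which suffices.

\emph{Verification of (\ref{cond}).} Two reserved pairs have $\omega=18kh^2-2(a-c)^T(b-c)\le36kh^2$. A current pair and a reserved pair have $\omega\le0$. With (\ref{slack}) we obtain
\[
 \E\omega\le36kh^2\alpha\beta-\beta\sum_{\rm old}\mu_i\Delta_i-\alpha\sum_{\rm old}\mu_i'\Delta_i' .
\]
Suppose $\E\omega>0$. Then $\alpha,\beta>0$ and $\sum_{\rm old}\mu_i\Delta_i\le36kh^2\alpha$. Write
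\[
 \E a-c=\sum_{\rm current}\mu_i\hat x_i+\alpha X,\qquad X=\E[a-c\mid\text{reserved}]+\frac1\alpha\sum_{\rm old}\mu_i(x_i-c).
\]
A reserved $a$ has $e^T(a-c)\ge(1-\frac14-\frac1{600})h$. So (\ref{small}) gives $e^TX\ge h/2$ and $\|X\|\le\gamma h/4$. The twin vector $Y$ satisfies $e'^TY\ge h/2$ and $\|Y\|\le\gamma h/4$. Moreover $\xi\in Z+\beta Y-\alpha MX$.

If $\alpha t\ge\beta$, then (i) and (\ref{split}) give $|e^TM^{-1}\xi|\ge\alpha h/2-\beta h/(4t)\ge\alpha h/4$. By Cauchy--Schwarz, $\|\xi\|^2_{M^{-1}}\ge\gamma t\alpha^2h^2/16$. If $\alpha t<\beta$, then $|e'^T\xi|\ge\beta h/2-\alpha th/4\ge\beta h/4$, and $\|\xi\|_{M^{-1}}^2\ge\gamma\beta^2h^2/(16t)$. In both cases
\[
 \tfrac12\|\xi\|^2_{M^{-1}}\ge\gamma h^2\alpha\beta/32\ge36kh^2\alpha\beta\ge\E\omega .
\]

\emph{Conclusion.} Let the last call $N$ lie in phase $s$. We have shown that $\phi_i,\psi_i\ge\chi_s\ge0$ on $z_N+\frac{h_s}4\BB$ for all $i\le N$. This ball lies in $3\sqrt kh_1\BB=\BB$. Thus $\eps\ge h_s/4\ge T^{-N/k}/(12\sqrt k)\ge T^{-N/k}\sqrt\eps$, as required.
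\end{proof}

We can now determine the largest possible benefit of changing the metric.

\begin{theorem}\label{thm:main}
Let Assumption \ref{asm:B} hold. Put $\nu=\nu(\sB)$, and let $\kappa_0=\cond(M)$ for some metric of the family with $\nu(M)=\nu$. For $\eps\le1/\kappa_0$,
\[
 \Nf(\sB,\eps)=\Theta\Big(\nu\log\frac1\eps\Big),\qquad N(\sB,\eps)=\Omega\Big(\frac\nu{\log2\nu}\log\frac1\eps\Big).
\]
Hence $\Nf(\sB,\eps)/N(\sB,\eps)=O(\log2\nu)$. For $\sB=\sS_\nu$ this ratio is $\Theta(\log\nu)$.
\end{theorem}
\begin{proof}
The upper bound on $\Nf$ is Theorem \ref{thm:fix}. If $\nu<1200$, Lemma \ref{lem:small} gives both lower bounds. Otherwise let $k=\lfloor\nu/1200\rfloor$, and note that $\eps\le\nu^{-2}\le1/(144k)$. Every metric is $k$-split by the spans of its $\nu$ top and $\nu$ bottom eigenvectors, with $t=(\lambda_\nu\lambda_{d+1-\nu})^{1/2}$. For the multiples of one metric these splittings are aligned. Lemma \ref{lem:phase} gives both lower bounds. The last claim follows from Theorem \ref{thm:var}.
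\end{proof}

We finally turn to the metrics of \cite{BF,BFO,LCZL}. Let $\sD_r$ consist of all positive definite $D+L$, where $D\succ0$ is diagonal and $L$ is symmetric of rank at most $r$. Theorem \ref{thm:var} shows that randomized algorithms need a separate argument. We use the alternating chain of \cite{AS15,WS}, hidden at random and made insensitive to small entries as in \cite{WS}. The new difficulty is that the metric couples distant links of the chain. The following lemma limits that coupling.

\begin{lemma}\label{lem:lev}
Let $W\subseteq\R^d$ be a subspace, $k\ge1$ an integer and $0<\delta\le1/(2k)$. There is a set $\Lambda$ of at most $(k+1)\dim W/\delta$ coordinates with the following property. If $v\in W$ has norm at most $2$ outside some $k$ coordinates, then $v_p^2\le8\delta$ for all $p\notin\Lambda$.
\end{lemma}
\begin{proof}
For a set $\Omega$ of coordinates, the leverage of $p\in\Omega$ is the least number $l_p\ge0$ with $v_p^2\le l_p\|v_\Omega\|^2$ on $W$. The leverages are the diagonal entries of the projector onto $\{v_\Omega:v\in W\}$, so they sum to at most $\dim W$. Starting from all coordinates, remove those of leverage above $\delta$ and recompute, for $k+1$ rounds. Let $\Lambda$ be the set of all removed coordinates.

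Given $v$, some round removes none of its $k$ exceptional coordinates. The set $\Omega$ at the start of that round has $\|v_\Omega\|^2\le4+k\delta\|v_\Omega\|^2$, so $\|v_\Omega\|^2\le8$. Every $p\notin\Lambda$ has leverage at most $\delta$ in this $\Omega$.
\end{proof}

\begin{theorem}\label{thm:diag}
Let $d$ be even, $\kappa\ge16$ and $\eps\le1/\kappa$. Let $H$ be block diagonal with $d/2$ blocks
\[
 \frac12\begin{pmatrix}1+\kappa&1-\kappa\\1-\kappa&1+\kappa\end{pmatrix}.
\]
\begin{itemize}
\item[(a)] If $r\le d/8$, then $N(\sD_r,\eps)=\Theta(\min\{d,\sqrt\kappa\}\log(1/\eps))$.
\item[(b)] If $d\ge(r+1)^2\eps^{-12}$, then $\Nr(\sD_r,\eps)=\Theta(\sqrt\kappa\log(1/\eps))$.
\end{itemize}
Both upper bounds are attained with Euclidean proximal mappings.
\end{theorem}
\begin{proof}
The upper bounds are Theorem \ref{thm:fix} with $B=I$.

(a) Let $U$ and $V$ be the eigenspaces of $H$ for the eigenvalues $1$ and $\kappa$. Given $B=D+L$, put $M_0=H^{-1/2}DH^{-1/2}$. In the basis $(1,\pm1)/\sqrt2$, each block of $M_0$ has the form
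\[
 a\begin{pmatrix}1&b\\b&1/\kappa\end{pmatrix},\qquad a>0,\quad|b|<1/\sqrt\kappa .
\]
Its top eigenvalue is at least $a$, and its bottom eigenvalue is at most $a/\kappa$. By the second row of the eigenvalue equation, the top unit eigenvector has $V$-component at most $|b|/(1-1/\kappa)\le2/\sqrt\kappa$. The bottom one has a $U$-component of the same size.

Let $\bar a$ be a median of the numbers $a$. Let $U_M$ be the span of the top eigenvectors of the blocks with $a\ge\bar a$, intersected with $\ker(M^{-1}-M_0^{-1})$. Let $V_M$ be the span of the bottom eigenvectors of the blocks with $a\le\bar a$, intersected with $\ker(M-M_0)$. Both have dimension at least $d/4-r\ge d/8$. Their unit vectors satisfy $\|M^{-1}e\|\le1/\bar a$ and $\|Me'\|\le\bar a/\kappa$. In particular $\cond(M)\ge\kappa$.

Put $k=\lfloor\min\{d,\sqrt\kappa\}/1200\rfloor$. If $k=0$, apply Lemma \ref{lem:small}. Otherwise these are aligned $k$-splittings with $t=\bar a/\sqrt\kappa$, and Lemma \ref{lem:phase} applies.

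(b) We work in the original coordinates. At least one call is clearly needed. Consider an algorithm with $1\le N\le\sqrt\kappa\log(1/\eps)/144$ calls, and put
\[
 m=8N+1,\qquad\eta=\frac1{2\sqrt\kappa},\qquad\theta=\frac{\sqrt\kappa-2}{\sqrt\kappa+2},\qquad\tau_j=\kappa^{-1/4}\theta^j .
\]
Then $m\le\sqrt\kappa\log(1/\eps)/16\le1/\eps$. Since $\log(1/\theta)\le8/\sqrt\kappa$, we have $\tau_m\ge\eps^{3/4}\ge2\eps$.

\emph{The instance.} Choose distinct blocks $\pi_1,\dots,\pi_m$ uniformly at random, and write $x[i,1],x[i,2]$ for the entries of block $i$. Let $x_*$ equal $\tau_j(1+\eta,1-\eta)$ on block $\pi_j$ and zero elsewhere. Then $\|x_*\|^2\le\|x_*\|_H^2=\frac52\sum_{j=1}^m\tau_j^2\le\frac5{16}$. Define
\[
 l_j(x)=x[\pi_j,2]-x[\pi_{j+1},1],\qquad j=0,\dots,m,
\]
omitting the terms with $\pi_0$ and $\pi_{m+1}$. These forms have disjoint supports. \emph{Constraint $j$} is $l_j(x)\le l_j(x_*)$. Let $C$ be the set of points of $\BB$ satisfying all constraints, and let $R$ be its indicator. Since $\tau_j(\kappa\eta-1)=\tau_{j+1}(\kappa\eta+1)$,
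\[
 Hx_*+\sum_{j=0}^m\tau_j(\kappa\eta-1)\nabla l_j=0 .
\]
The multipliers are positive, so $x_*$ minimizes $P$. For $j\ge1$ we have $l_j(x_*)\ge3\tau_j/(\sqrt\kappa+2)\ge4\eps^2$. Call an entry \emph{large} if its absolute value exceeds $2\eps^2$. A vector that violates constraint $j\ge1$ has a large entry in block $\pi_j$ or $\pi_{j+1}$.

\emph{One call.} Fix $B=D+L$ and $w$. The answer $x$ is the $B$-projection of $w$ onto $C$. Since $\|x_*\|<1$ and the other constraints are linear, there are Lagrange multipliers $\lambda,\mu_j\ge0$ with
\[
 x=\tilde x-(D+\lambda I)^{-1}\sum_j\mu_j\nabla l_j,\qquad\tilde x=(D+\lambda I)^{-1}(Bw-Lx).
\]
Thus $\tilde x=x$ outside $2m$ coordinates. Since the supports are disjoint, $\mu_j>0$ implies that $\tilde x$ violates constraint $j$.

Put $v_p=(Bw-Lx)_p/\max\{D_{pp},\lambda\}$, so that $|\tilde x_p|\le|v_p|\le2|\tilde x_p|$. Let $Z={\rm span}(Bw)+{\rm range}(L)$, and let $\Pi$ project onto the coordinates with $D_{pp}\ge\lambda$. Then $v\in D^{-1}\Pi Z+(I-\Pi)Z$. As $\lambda$ varies there are at most $d+1$ such subspaces, each of dimension at most $2(r+1)$. Apply Lemma \ref{lem:lev} to each of them with $k=2m$ and $\delta=\eps^4/2$. We obtain at most $d+1$ sets $\Lambda$, \emph{determined by the call alone}, each of size at most $12(r+1)\eps^{-5}\le\sqrt d$. One of them meets block $\pi_j$ or $\pi_{j+1}$ for every $j\ge1$ with $\mu_j>0$.

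\emph{Progress.} Let $C_j$ be the set of points of $\BB$ satisfying constraints $0,\dots,j-1$. It depends only on $\pi_1,\dots,\pi_j$. Fix the algorithm's random seed. In a \emph{reference run}, answer call $n$ by projecting onto $C_{8n}$. The choice of call $n$ then depends only on $\pi_1,\dots,\pi_{8n-8}$. Given any prefix of $\pi$, each later block is uniform on at least $d/4$ possibilities. Let $\mathcal J=\{8n-7,8n-5,8n-3,8n-1\}$, and define two bad events for call $n$.
\begin{itemize}
\item Some set $\Lambda$ of this call meets each of the four disjoint pairs $\{\pi_j,\pi_{j+1}\}$, $j\in\mathcal J$. The probability is at most $(d+1)(8/\sqrt d)^4\le8192/d$.
\item For some $j\in\mathcal J$, the projection $x^{(j)}$ onto $C_j$ has a large entry in one of $\pi_{j+1},\dots,\pi_m$. This projection depends only on $\pi_1,\dots,\pi_j$ and has at most $\eps^{-4}/4$ large entries. So the probability is at most $4m\eps^{-4}/d$.
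\end{itemize}
Suppose neither occurs. Then the true projection $x$ has $\mu_j=0$ for some $j\in\mathcal J$, so dropping constraint $j$ does not change it. The point $x^{(j)}$ satisfies all the other constraints and is optimal over the larger set $C_j$. Hence $x^{(j)}=x$. Since $C\subseteq C_{8n}\subseteq C_j$, the reference answer is also $x$. So the true run equals the reference run unless some call has a bad event.

The reference output depends only on $\pi_1,\dots,\pi_{m-1}$. If it has accuracy $\eps$, then its norm is at most $2$ and its entry $[\pi_m,1]$ is at least $\eps$. This has probability at most $16\eps^{-2}/d$. The success probability is therefore at most
\[
 \big(8192N+4Nm\eps^{-4}+16\eps^{-2}\big)/d<1/3,
\]
because $N,m\le1/\eps$, $d\ge\eps^{-12}$ and $\eps\le1/16$. Averaging over the seed, there is a fixed $\pi$ on which the algorithm succeeds with probability below $1/3$.
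\end{proof}

\section{Conclusion}
We have bounded what a proximal quasi-Newton method can gain from its choice of metrics. With diagonal plus low-rank metrics, the worst-case number of proximal steps has the same order as with no scaling, even when the Hessian is known exactly. For general families, deterministic changes of metric save at most a logarithmic factor, this factor is attained, and randomization can save a polynomial factor.

These results concern a function $R$ known only through proximal calls. They do not limit methods that exploit a particular regularizer, or the savings in gradient evaluations that curvature may bring. The family $\sS_\nu$ was designed to separate the three models. We do not know whether either separation occurs for $\sD_r$ on some other Hessian, or what quantity governs the randomized complexity of a general family.

\begin{thebibliography}{99}\small
\bibitem{AS15} Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NIPS}, 2015.
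\bibitem{AS17} Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. \emph{ICML}, 2017.
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2009.
\bibitem{BF} S. Becker and J. Fadili. A quasi-Newton proximal splitting method. \emph{NIPS}, 2012.
\bibitem{BFO} S. Becker, J. Fadili and P. Ochs. On quasi-Newton forward--backward splitting: proximal calculus and convergence. \emph{SIAM J. Optim.}, 2019.
\bibitem{Bor} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.}, 1974.
\bibitem{BLS} S. Bubeck, Y. T. Lee and M. Singh. A geometric alternative to Nesterov's accelerated gradient descent. arXiv:1506.08187, 2015.
\bibitem{DF} H. Debrunner and P. Flor. Ein Erweiterungssatz f\"ur monotone Mengen. \emph{Arch. Math.}, 1964.
\bibitem{DT} Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 2022.
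\bibitem{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control}, 2017.
\bibitem{LSS} J. D. Lee, Y. Sun and M. A. Saunders. Proximal Newton-type methods for minimizing composite functions. \emph{SIAM J. Optim.}, 2014.
\bibitem{LM} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 2015.
\bibitem{LCZL} L. Luo, Z. Chen, Z. Zhang and W.-J. Li. A proximal stochastic quasi-Newton algorithm. arXiv:1602.00223, 2016.
\bibitem{NY} A. Nemirovsky and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{SWYY} Y. Song, Z. Wang, X. Yuan and H. Yue. A single-loop stochastic proximal quasi-Newton method for large-scale nonsmooth convex optimization. arXiv:2409.16971, 2024.
\bibitem{SFU} J. Sun, Z. Frangella and M. Udell. SAPPHIRE: preconditioned stochastic variance reduction for faster large-scale statistical learning. arXiv:2501.15941, 2025.
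\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NIPS}, 2016.
\end{thebibliography}

\end{document}
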